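# AN EXACT MOMENT CONDITION AND AN ORDERING COUNTEREXAMPLE FOR THE ADAPTIVE NEYMAN TEST IN SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive Neyman test for linearity of a single-index link is calibrated by a Gumbel limit, which has been stated for errors with four moments. We determine how far this assumption can be relaxed. We take the dimension fixed, the errors i.i.d. and independent of the covariates, the residuals and variance estimator of least squares type, and the ordering asymptotically independent of the errors. Then the asymptotic size never exceeds the nominal level, whatever the error law. The Gumbel limit holds if and only if the truncated second moment $\tau(x)$ satisfies $\tau(x^2)/\tau(x)=1+o\{(\log\log x)^{-1/2}\}$. A finite variance is neither necessary nor sufficient. Some restriction on the ordering is needed: in a bivariate Gaussian model, for every $\kappa<1$, there is an index estimator within $n^{-\kappa}$ of the least squares direction whose ordering drives the size to one.

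**Key words and phrases:** Adaptive Neyman test, Darling–Erdős theorem, heavy tails, periodogram, random permutation, single-index model.

## 1. Introduction

Consider the single-index model
$$Y=\eta(\beta_0^TX)+\varepsilon,\qquad \|\beta_0\|=1,$$
where $X\in\mathbb R^p$ is independent of $\varepsilon$, and the hypothesis $H_0:\eta(u)=\gamma_0+\gamma_1u$. The adaptive Neyman test takes the Fourier transform of the residuals and maximizes the standardized partial sums of the squared coefficients.

Fan (1996) introduced the statistic for Gaussian vectors, and Fan and Huang (2001) applied it to regression with normal errors. Li, Peng, Dong, and Tong (2014, Theorem 5) stated its Gumbel limit for single-index models under conditions that include $E\varepsilon^4<\infty$. They added that sorting the residuals by the estimated index leaves the size unchanged. We ask how far these two statements can be taken.

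The limit goes back to Darling and Erdős (1956). For i.i.d. summands $\xi_i$ with mean zero and variance one, Einmahl (1989) showed that it holds if and only if $E\xi^2I(|\xi|>x)=o\{(\log\log x)^{-1}\}$. Csörgő, Szyszkowicz, and Wang (2003) studied self-normalized sums, and Dierickx and Einmahl (2018) studied random vectors and shifted limits. These results do not apply here, because the Fourier coefficients of non-Gaussian data are dependent. Davis and Mikosch (1999) dealt with this dependence for the largest periodogram ordinate under $2+\delta$ moments. Lin and Liu (2009) weakened their assumption to $E\varepsilon^2I(|\varepsilon|>x)=o(1/\log x)$. We know of no necessary and sufficient condition for the adaptive Neyman statistic, and no limit theorem for it under infinite variance.

We find the asymptotic distribution of the statistic for a random permutation of an arbitrary centered vector. It is a Gumbel law shifted to the left by an explicit amount. For least squares residuals, ordered independently of the errors, this gives validity without any moment assumption and an exact condition for the shift to vanish. The condition involves the square root of the rate in Einmahl's theorem. The reason is that the contribution of one large error to the periodogram is flat, and is cancelled by the variance estimator. Only pairs of large errors matter.

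The rest of the paper has four sections. Section 2 gives the null distribution and the moment condition. Section 3 gives the ordering counterexample and a remedy. Section 4 contains examples, and Section 5 some remarks. All theorems are proved in the supplementary material that follows.

## 2. The Null Distribution

### 2.1. The test statistic

Let $L=\log n$, $\ell=\log\log n$ and $N=\lfloor(n-1)/2\rfloor$. For $z\in\mathbb R^n$ and $1\le j\le N$, let
$$z^*_{2j-1}=\sqrt{\frac2n}\sum_{i=1}^n\cos\Big(\frac{2\pi ij}n\Big)z_i,\qquad z^*_{2j}=\sqrt{\frac2n}\sum_{i=1}^n\sin\Big(\frac{2\pi ij}n\Big)z_i .$$
The frequencies $0$ and $n/2$ are left out. Define
$$Z_m(z,s)=\frac1{\sqrt{2ms^4}}\sum_{k=1}^m(z_k^{*2}-s^2),$$
$$T(z,s)=\sqrt{2\ell}\max_{1\le m\le2N}Z_m(z,s)-\{2\ell+0.5\log\ell-0.5\log(4\pi)\}.$$
The adaptive Neyman statistic is $T_{AN}=T(\hat\varepsilon,\hat\sigma)$, where $\hat\varepsilon$ is the vector of ordered residuals. The test of nominal level $\alpha$ rejects when $T_{AN}>-\log\{-\log(1-\alpha)\}$. Our proofs apply equally when the maximum is restricted to $m\le n/\ell^4$, as suggested by Fan and Huang (2001).

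### 2.2. Randomly permuted vectors

Let $\mathcal A_n=\{a\in\mathbb R^n:\sum a_i=0,\ \sum a_i^2=1\}$. For $a\in\mathcal A_n$ and $0\le t\le1$, put
$$\Delta_a(t)=\sum_{i,k=1}^na_i^2a_k^2\,I(a_i^2a_k^2>n^{-t}),\qquad \theta_n(a)=\int_0^1e^{-\ell\Delta_a(t)}dt\in(0,1].$$

**Theorem 1.** *Let $z$ be a uniformly random permutation of $\sqrt n\,a$. For every real $x$,*
$$\sup_{a\in\mathcal A_n}\Big|P\{T(z,1)\le x\}-\exp\{-\theta_n(a)e^{-x}\}\Big|\to0\qquad\text{as }n\to\infty .$$

The quantity $\Delta_a(t)$ is, roughly, the share of the variance of $Z_m$, $m\approx n^t$, carried by pairs that are too rare to contribute at that frequency.

### 2.3. Asymptotic properties under $H_0$

Let $s_n^2=n^{-1}\sum(\varepsilon_i-\bar\varepsilon)^2$. We use the following conditions.

**C1.** The dimension $p$ is fixed. The errors are i.i.d. from a fixed nondegenerate law, and are independent of $X_1,\dots,X_n$.

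**C2.** Before ordering, $\hat\varepsilon_i=\varepsilon_i-b_0-b^TX_i$ for random $b_0$ and $b$ with $\sum_i\{b^T(X_i-\bar X)\}^2=O_P(s_n^2)$.

**C3.** With probability tending to one, the ordering coincides with a random ordering that, jointly with $X_1,\dots,X_n$, is independent of the errors.

**C4.** $\hat\sigma^2/s_n^2=1+O_P(n^{-1/2})$.

C2 and C4 hold for least squares residuals and their mean square, for every design and every error law. Indeed, if $P_c$ is the projection on the centered covariates, exchangeability gives $E(\|P_c\varepsilon\|^2/s_n^2)\le pn/(n-1)$.

Li et al. (2014) regress $Y$ on $\hat\beta^TX$. Apart from a constant, their residuals differ from $\varepsilon$ by a vector of norm at most $|\gamma_1|\,\|\mathbf X(\hat\beta-\beta_0)\|+\|P_c\varepsilon\|$, where $\mathbf X$ is the design matrix. So C2 holds if $\hat\beta$ is $\sqrt n$-consistent and $X$ has a finite second moment. When $E\varepsilon^4<\infty$, C4 is the same as $\sqrt n$-consistency of $\hat\sigma^2$. C3 is discussed in Section 3.

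**Theorem 2.** *Let $a_i=(\varepsilon_i-\bar\varepsilon)/(\sqrt n\,s_n)$. Under* C1–C4*, for every real $x$,*
$$P(T_{AN}\le x)-E\exp\{-\theta_n(a)e^{-x}\}\to0 .$$
*In particular, the upper limit of the rejection probability is at most $\alpha$.*

**Theorem 3.** *Let $\tau(x)=E\varepsilon^2I(|\varepsilon|\le x)$. Under* C1–C4*, $P(T_{AN}\le x)\to\exp(-e^{-x})$ for all $x$ if and only if*
$$\frac{\tau(x^2)-\tau(x)}{\tau(x)}=o\big\{(\log\log x)^{-1/2}\big\}\qquad\text{as }x\to\infty. \tag{2.1}$$
*If* (2.1) *fails, the rejection probability does not converge to $\alpha$ for any $\alpha\in(0,1)$.*

A simple sufficient condition for (2.1) is $E\varepsilon^2\{\log\log(3+|\varepsilon|)\}^{1/2}<\infty$.

## 3. Ordering by an Estimated Index

An ordering by $\hat\beta^TX_i$ depends on the errors. The next result shows that accuracy of $\hat\beta$ alone cannot make up for this.

**Theorem 4.** *Let $X\sim N(0,I_2)$, $\varepsilon\sim N(0,1)$, $\beta_0=(1,0)^T$ and $\eta(u)=u$. Let $\hat\sigma^2$ be $\sqrt n$-consistent. For an index estimator $\beta$, let $T_{AN}(\beta)$ use the residuals from regressing $Y$ on $(1,\beta^TX)$, ordered by $\beta^TX_i$. Let $\hat\beta$ be the normalized least squares slope vector.*

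(a) *$T_{AN}(\hat\beta)$ has the standard Gumbel limit.*

(b) *For every $\kappa\in(1/2,1)$ there is an estimator $\tilde\beta$ with $\|\tilde\beta\|=1$ and $\|\tilde\beta-\hat\beta\|\le n^{-\kappa}$ such that $T_{AN}(\tilde\beta)\to\infty$ in probability.*

The two estimators have the same first-order expansion, yet the sizes tend to $\alpha$ and to one. Thus the remark on ordering in Li et al. (2014) does not hold for every efficient estimator.

There is a simple remedy. Suppose $\|\hat\beta-\beta_0\|=o_P(\rho_n)$, and order by $(\hat\beta+\rho_n\xi)^TX_i$, where $\xi\sim N(0,I_p)$ is independent of the data. Given the data, the total variation distance between the laws of $\hat\beta+\rho_n\xi$ and $\beta_0+\rho_n\xi$ is at most $\|\hat\beta-\beta_0\|/\rho_n$. A maximal coupling then gives C3. For a $\sqrt n$-consistent estimator one may take $\rho_n=n^{-1/2}\log n$.

## 4. Examples

Assume C1–C4, and let $\mu_a(s)=\sum_ia_i^2I(a_i^2>n^{-s})$. Since $a_i^2\le1$,
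$$\mu_a(t/2)^2\le\Delta_a(t)\le\mu_a(t)^2. \tag{4.1}$$
If $\ell\mu_a(s)^2\to\infty$ in probability for every $s>0$, then $\theta_n(a)\to0$ in probability and the size tends to zero.

**Example 1** (infinite variance, Gumbel limit). Let $\varepsilon$ have density proportional to $(|x|^3\log|x|)^{-1}$ on $|x|\ge e$. Then $\tau(x)=c\log\log x$, so the variance is infinite and (2.1) holds.

**Example 2** (finite variance, no Gumbel limit). Let $x_k=\exp\exp(k^5)$ for $k\ge1$. Let $\varepsilon$ be symmetric with $P(|\varepsilon|=x_k)=k^{-2}x_k^{-2}$ and the remaining mass at zero. Its variance $\sigma^2$ is finite.

For $n=\lceil x_k^2\log x_k\rceil$, the number of errors of size $x_k$ is $\{1+o_P(1)\}k^{-2}\log x_k$. Hence $\mu_a(s)\ge\{1+o_P(1)\}/(k^2\sigma^2)$ for every $s>0$, while $\ell\sim k^5$. The size tends to zero along this subsequence.

**Example 3** (Student errors). For $t_\nu$ errors with $\nu>2$, (2.1) holds. For $\nu=2$ we have $\sum\varepsilon_i^2=\{1+o_P(1)\}nL$. By Chebyshev's inequality, errors with $|\varepsilon_i|\le n^\kappa$, $\kappa<1/2$, contribute $\{2\kappa+o_P(1)\}nL$ to this sum. Thus $\mu_a(s)\ge s-o_P(1)$ for $0<s<1$. The size tends to zero, although $t_2$ is in the domain of attraction of the normal law.

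## 5. Concluding Remarks

Under C1–C4, the fourth moment condition can be weakened to (2.1) and no further. Heavier tails make the test conservative, whereas an unrestricted data-driven ordering can make it reject with probability tending to one. The estimator in Theorem 4(b) is built for that purpose. We have not determined whether the unperturbed profile least squares ordering preserves the size. We have also not studied power or rates of convergence.

## Supplementary Material

### S1. Notation and five lemmas

Throughout, $n$ is large, and constants and $O_P$, $o_P$ terms do not depend on $a\in\mathcal A_n$.

Let $\mathbb T_n=\{0,1/n,\dots,(n-1)/n\}$ with addition modulo one, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. Let $V_1,\dots,V_n$ be a uniformly random listing of $\mathbb T_n$. Let $U_1,\dots,U_n$ be i.i.d. uniform on $\mathbb T_n$. For an interval $I$ of positive integers, put
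$$D_I(x)=\sum_{j\in I,\,j\le N}\cos(2\pi jx),\qquad S(I;V)=\sum_{i\ne k}a_ia_kD_I(V_i-V_k),$$
and $S_r(V)=S([1,r];V)$. Define $S(I;U)$ and $S_r(U)$ likewise. If $z$ has the entry $\sqrt n\,a_i$ in position $nV_i$ (mod $n$), then
$$Z_{2r}(z,1)=S_r(V)/\sqrt r. \tag{S1}$$
The cosines are orthogonal on $\mathbb T_n$, with mean zero and mean square $1/2$. Also $|D_I(x)|\le\min\{|I|,1/(2\langle x\rangle)\}$.

The letter $M$ denotes a power of two below $2N$, and *block* $M$ is $\{r:M/2<r\le M,\ r\le N\}$. Let $\mathcal D_b$ be the family of $2^b$ dyadic subintervals of $[1,M]$ of length $2^{-b}M$. For an additive function $x(I)$, put
$$x^*=\max_{r\le M}|x([1,r])|/\sqrt M,\qquad \bar x(I)=x(I)/\sqrt{|I|}.$$
Each $[1,r]$ is a disjoint union of at most one interval from each $\mathcal D_b$. Hölder's inequality therefore gives, for $q\ge4$,
$$(x^*)^q\le C_q\sum_b2^{-3b/2}\sum_{I\in\mathcal D_b}|\bar x(I)|^q,\qquad (x^*)^2\le(1+\log_2M)\sum_b2^{-b}\sum_{I\in\mathcal D_b}\bar x(I)^2. \tag{S2}$$

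A *pair sum* is $H=\sum_eh_e$, where $e=\{i,k\}$ runs over pairs and $h_e$ is a mean-zero function of $U_i-U_k$. Write $|H|_\infty=\max_e\sup|h_e|$, and let $\|\cdot\|_2$ be the $L^2$ norm. The first lemma is related to the moment inequalities of Giné, Latała, and Zinn (2000).

**Lemma 1.** *If $H$ is a pair sum and $F$ is a sum of functions of at most $d$ of the $U_i$, then*
$$\|HF\|_2\le C_d(\|H\|_2+|H|_\infty)\|F\|_2 .$$

*Proof.* Take the Hoeffding decompositions $F=\sum_{|A|\le d}F_A$ and $F'=HF=\sum_{|B|\le d+2}F'_B$. Then $\|F'\|_2^2=\sum E(h_eF_AF'_B)$. A term vanishes unless $A\setminus e=B\setminus e$ and $e\subset A\cup B$.

If $e\subset A\cap B$, then $A=B$, and these terms total at most $C_d|H|_\infty\|F\|_2\|F'\|_2$.

Otherwise, condition on the variables indexed by $A\cap B$. At most one index of $e$ is fixed, so the conditional mean of $h_e^2$ is $\|h_e\|_2^2$. Moreover $F_A$ and $F'_B$ are conditionally independent. Hence
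$$|E(h_eF_AF'_B)|\le\|h_e\|_2\|F_A\|_2\|F'_B\|_2 .$$
When $e\subset A$, the pair $(e,B)$ determines $A$, and $A$ determines $(e,B)$ up to $C_d$ choices. By the Cauchy–Schwarz inequality these terms total at most $C_d\|H\|_2\|F\|_2\|F'\|_2$. The case $e\subset B$ is symmetric.

In the remaining case $e=\{i,k\}$, $A=K\cup\{i\}$ and $B=K\cup\{k\}$ for some set $K$. Applying Cauchy–Schwarz first in $(i,k)$ and then in $K$ gives the same bound. Divide by $\|F'\|_2$. ∎

We next split $S$ into two parts, in the spirit of the double truncation in Einmahl (1989). Set
$$W=L^{20},\qquad y=\ell^{1/4},\qquad w_{ik}=a_i^2a_k^2,\qquad\rho_{ik}=w_{ik}/y^2 .$$
A pair $i\neq k$ is *light* at $M$ if $w_{ik}\le1/(WM)$, and *heavy* otherwise. Obtain $D_I^{ik}$ from $D_I$ by replacing it, on the arc $\{x\in\mathbb T_n:\langle x\rangle\le\rho_{ik}\}$, by its average over that arc. The new kernel is even, has mean zero, and is additive in $I$. Put
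$$G_M(I)=\sum_{\rm light}a_ia_kD_I(U_i-U_k),\qquad R_M(I)=\sum_{\rm heavy}a_ia_kD_I^{ik}(U_i-U_k),$$
where the sums run over ordered pairs.

A kernel is changed only if $\rho_{ik}\ge1/n$. For such a pair, $U_i-U_k$ falls in the arc with probability at most $3\rho_{ik}$. Hence, with probability at least $1-3/y^2$,
$$S(I;U)=G_M(I)+R_M(I)\quad\text{for all }M\text{ and }I. \tag{S3}$$
The same holds with $V$ in place of $U$ on both sides.

**Lemma 2.** *For fixed even $q\ge4$,*
$$E(G_M^*)^q\le C_q,\qquad \sum_ME\big[(R_M^*)^4\{1+(G_M^*)^q\}\big]\le C_q\,\ell^{3/2}.$$

*Proof.* Write $\rho=\rho_{ik}$, $h=\lfloor n\rho\rfloor$ and $\phi=(2h+1)\pi/n$. The sum of $D_I$ over the arc is
$$\sum_{j\in I,\,j\le N}\frac{\sin(j\phi)}{\sin(\pi j/n)}.$$
The terms with $j\le1/\phi$ total at most $n/\pi$ in absolute value. By Abel summation the others total at most $\pi n/2$. Since $2h+1\ge n\rho$, the average over the arc is $O(1/\rho)$. Averaging does not increase the supremum or the $L^2$ norm, and outside the arc we have $|D_I(x)|\le1/(2\langle x\rangle)$. It follows that
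$$\sup|D_I^{ik}|\le C\min(|I|,1/\rho),\qquad\|D_I^{ik}\|_2^2\le C\min(|I|,1/\rho).$$
For $I\in\mathcal D_b$ this gives
$$\|\bar G_M(I)\|_2\le1,\qquad|\bar G_M(I)|_\infty\le2W^{-1/2},\qquad|\bar R_M(I)|_\infty\le Cy,$$
$$\|\bar R_M(I)\|_2^2\le C\psi(M,b),\qquad\text{where }\psi(M,b)=\sum_{\rm heavy}\min(w_{ik},\,2^by^2/M)\le1 .$$
Repeated use of Lemma 1 yields, for any dyadic $I'\subset[1,M]$,
$$E\bar G_M(I')^q\le C_q,\qquad E\big[\bar R_M(I)^4\{1+\bar G_M(I')^q\}\big]\le C_qy^2\psi(M,b).$$
A pair of weight $w$ contributes at most $w\{\log_2(2^by^2W)+3\}$ to $\sum_M\psi(M,b)$. Therefore $\sum_M\psi(M,b)\le C(\ell+b)$. Now apply (S2) to each factor. ∎

The next lemma uses a convex comparison between sampling with and without replacement, an idea due to Hoeffding (1963).

**Lemma 3.** *Over any nonrandom set of at most $\ell^5$ blocks, $\max_r|S_r(V)|/\sqrt r=o_P(\sqrt\ell)$.*

*Proof.* Take a uniformly random map of $\{1,\dots,n\}$ to itself, independent of $V$. Choose a leader at random in each nonempty fibre, and let $f(i)$ be the leader of the fibre containing $i$. Then the variables $U_i=V_{f(i)}$ are i.i.d. uniform.

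Fix $i\ne k$ and an even mean-zero function $h$, and put $x=V_i-V_k$. With $j,j'$ running over the labels other than $i,k$,
$$\sum_jh(V_i-V_j)=-h(0)-h(x),\qquad\sum_{j\ne j'}h(V_j-V_{j'})=2h(x)-(n-4)h(0).$$
By symmetry among the labels,
$$E\{h(U_i-U_k)\mid V\}=c_nh(x)+c_n'h(0),\qquad c_n=P\{f(i)=i,\ f(k)=k\}+O(1/n).$$
The probability that $i$ and $k$ are both alone in their fibres tends to $e^{-2}$, so $c_n\ge1/10$. Taking expectations shows that $c_n'=c_n/(n-1)$.

Apply this to the kernels in $G_M([1,r])+R_M([1,r])$. Without the averaging on arcs, their values at zero would sum to $r\sum_{i\ne k}a_ia_k=-r$. A changed pair has $|a_ia_k|\le w_{ik}\sqrt n/y$, so the changes total at most $2r\sqrt n/y$. The terms involving $h(0)$ thus contribute $O(\sqrt r)$.

By Jensen's inequality, the expected maximum of $|G_M+R_M|/\sqrt r$ over the given blocks, evaluated at $V$, is at most $C+CE\max_M(G_M^*+R_M^*)$, with $M$ in the given set. By Lemma 2 with $q=12$, this is $O(\ell^{5/12}+\ell^{3/8})$. Finally use (S3) for $V$. ∎

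For frequencies well below $n$ there is a much closer coupling. It uses dyadic matching, in the tradition of Ajtai, Komlós, and Tusnády (1984).

**Lemma 4.** *$U$ and $V$ can be coupled so that, over the blocks $M\le n/W$,*
$$\max_r|S_r(U)-S_r(V)|/\sqrt r=O_P(1/L).$$

*Proof.* Match the points $U_i$ to the sites of $\mathbb T_n$ through the dyadic arcs, from the finest to the coarsest. In each arc, match as many unmatched points and sites as possible. Let $V_i$ be the site given to $U_i$.

After the arcs of length $2^{-b}$ are treated, the unmatched points in an arc number the excess of points over sites. Their expected total is at most $\sqrt{n2^b}$. Summing over $2^b\ge M$ gives
$$E\sum_i\min\{1,M^2\langle U_i-V_i\rangle^2\}\le C\sqrt{nM}.$$
Now relabel the pairs $(U_i,V_i)$ by an independent uniform permutation. Then $U$ and $V$ have the required laws, and the relabelling is equivalent to permuting $a$.

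For a randomly permuted $a\in\mathcal A_n$ we have $Ea_1^2a_2^2\le Cn^{-2}$, $|Ea_1^2a_2a_3|\le Cn^{-3}$ and $|Ea_1a_2a_3a_4|\le Cn^{-4}$. Hence, for a matrix $A$ with zero diagonal,
$$E\Big(\sum A_{ik}a_ia_k\Big)^2\le Cn^{-2}\|A\|_F^2 .$$
For $I\subset[1,M]$, let $\Phi_U$ be the matrix with entries $\exp(2\pi\mathrm ijU_i)$, $i\le n$, $j\in I$, and define $\Phi_V$ likewise. Take $A$ to be the real part of $\Phi_U\Phi_U^*-\Phi_V\Phi_V^*$.

We have $\|\Phi_V\|_{op}^2=n$. On the event $\mathcal E$ that no site holds more than $L$ points, $\|\Phi_U\|_{op}^2\le nL$, and $P(\mathcal E)\to1$. On $\mathcal E$, therefore, $\|A\|_F^2\le4nL\|\Phi_U-\Phi_V\|_F^2$. Thus
$$E\big[\{S(I;U)-S(I;V)\}^2;\,\mathcal E\big]\le CL|I|\sqrt{M/n}.$$
By (S2), summed over $M\le n/W$, the squared maximum has mean at most $CL^3W^{-1/2}$ on $\mathcal E$. ∎

The last lemma is the smooth maximum argument of Chernozhukov, Chetverikov, and Kato (2013). See de Jong (1987) and Koike (2019) for Gaussian approximation of quadratic forms. Write $\|\varphi\|_{(k)}$ for the supremum of the sum of the absolute values of all $k$th partial derivatives of $\varphi$.

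**Lemma 5.** *Let $G\in\mathbb R^d$ be random, with $2\le d\le L^5$. Suppose a random matrix $\Lambda$ and a number $\omega$ satisfy*
$$\big|E\,G^T\nabla\varphi(G)-E\operatorname{tr}\{\Lambda\nabla^2\varphi(G)\}\big|\le\omega\|\varphi\|_{(3)}$$
*for all smooth $\varphi$ with bounded derivatives. If $\Gamma\sim N(0,\Sigma)$, then for all $u$,*
$$P(\max G\le u)\le P(\max\Gamma\le u+2/\ell)+C\ell^3E\max_{j,k}|\Lambda_{jk}-\Sigma_{jk}|+C\ell^5\omega .$$
*The same holds with $G$ and $\Gamma$ exchanged.*

*Proof.* Let $\lambda=\ell\log d$ and $F(z)=\lambda^{-1}\log\sum_je^{\lambda z_j}$. Let $f(z)=\chi[\ell\{F(z)-u\}-1]$, where $\chi$ is a smooth function decreasing from one to zero on $[0,1]$. Then
$$I(\max z\le u)\le f(z)\le I(\max z\le u+2/\ell),\qquad\|f\|_{(2)}\le C\ell^3,\qquad\|f\|_{(3)}\le C\ell^5 .$$
Take $\Gamma$ independent of $(G,\Lambda)$. By the hypothesis and Gaussian integration by parts, the derivative of $Ef(\sqrt t\,G+\sqrt{1-t}\,\Gamma)$ is $\frac12E\operatorname{tr}\{(\Lambda-\Sigma)\nabla^2f\}+O(\omega\|f\|_{(3)})$. Integrate over $t\in(0,1)$. ∎

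### S2. Proof of Theorem 1

It suffices to treat an arbitrary sequence $a=a^{(n)}$. The functions $\ell\Delta_a$ are nondecreasing. By Helly's theorem we may pass to a subsequence along which $\ell\Delta_a(t)\to\delta(t)\in[0,\infty]$ for every $t$. Then $\theta_n(a)\to\theta=\int_0^1e^{-\delta(t)}dt$. Put
$$u(x)=\{2\ell+0.5\log\ell-0.5\log(4\pi)+x\}/\sqrt{2\ell}.$$
We must show that $\xi=\max_mZ_m(z,1)$ satisfies
$$P\{\xi\le u(x)\}\to\exp(-\theta e^{-x})\quad\text{for all }x. \tag{S4}$$
Write $\xi\simeq\xi'$ if $\max(\xi,\sqrt\ell)-\max(\xi',\sqrt\ell)=O_P(1/\ell)$. The limit in (S4) is continuous in $x$, so (S4) is preserved by $\simeq$.

*Step 1: reduction to light pairs.* For real $M>0$, let $v(M)=\sum_{\rm light}w_{ik}$. This function is nonincreasing and at most one. Call block $M$ *regular* if
$$W\le M\le n/W\quad\text{and}\quad v(M/\ell^8)-v(M)\le\ell^{-4}.$$
Each pair contributes to the last difference for $O(\log\ell)$ blocks. So at most $\ell^5$ blocks are irregular.

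For odd indices,
$$Z_{2r-1}\le\{1-1/(2r)\}^{-1/2}\{Z_{2r}+1/(2\sqrt r)\}.$$
Together with (S1) and Lemma 3, this shows that the positive part of $Z_m$ is uniformly $o_P(\sqrt\ell)$ when $\lceil m/2\rceil$ is in an irregular block. In particular,
$$\max\{(Z_m)_+:m\le W/2\text{ or }m>2n/W\}=o_P(\sqrt\ell). \tag{S5}$$
On regular blocks, (S3) and Lemmas 2 and 4 give $\max|Z_{2r}|=O_P(L)$. So the odd indices add only $O_P(W^{-1/2})$. By Lemma 4, $\xi\simeq\max S_r(U)/\sqrt r$, where from now on $r$ runs over regular blocks.

For $r$ in block $M$, put $G^r=G_M([1,r])/\sqrt r$. By Lemma 2 with $q=12$, we have $\max_MR_M^*=O_P(\ell^{3/8})$ and
$$P\big(R_M^*>1/\ell\text{ and }G_M^*>\sqrt\ell/4\text{ for some }M\big)\le C\ell^{4-6+3/2}\to0 .$$
Thus, with probability tending to one, every block satisfies one of two alternatives. Either $R_M^*\le1/\ell$, or both $G^r$ and $S_r(U)/\sqrt r$ stay below $\sqrt\ell$ throughout the block. Hence $\xi\simeq\max_rG^r$.

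*Step 2: discretization.* Let $Q$ be the power of two in $[L^2,2L^2)$. Divide $[1,M]$ into $Q$ equal cells. Apply (S2) with $q=4$ inside each cell, using the bound on $E\bar G_M(I)^4$ from the proof of Lemma 2. The oscillations of $G_M([1,r])/\sqrt M$ within cells then have fourth moments totalling $O(L/Q)$ over all cells and blocks.

The largest oscillation is therefore $O_P(L^{-1/4})$. Replacing $\sqrt r$ by its value at the right endpoint of the cell costs $O_P(L^{1/4}/Q)$. So we may restrict $r$ to these endpoints, of which there are $d\le CL^3$. Let $G$ be the resulting vector.

*Step 3: Gaussian approximation.* Label the coordinates so that $|a_1|\ge|a_2|\ge\cdots$. Write $G^r=\sum_{i>k}g_{ik}^r$, where
$$g_{ik}^r=g_{ki}^r=2a_ia_kI(\text{light at }M)\,D_{[1,r]}(U_i-U_k)/\sqrt r .$$
Put
$$P_i^r=\sum_{k<i}g_{ik}^r,\qquad H_i^r=\sum_{k\ne i}g_{ik}^r,\qquad\Lambda_{rr'}=\sum_iP_i^rH_i^{r'}.$$
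Since $M\ge W$, we have $P_i^r=0$ unless $a_i^2\le1/W$. Call such $i$ *small*.

The vector $G-H_i$ does not involve $U_i$, and $P_i^r$ has mean zero given the other variables. Hence
$$E\,G^T\nabla\varphi(G)=\sum_{i\ \rm small}E\,P_i^T\{\nabla\varphi(G)-\nabla\varphi(G-H_i)\}.$$
For small $i$, we have $\|P_i^r\|_2\le C|a_i|$, and Lemma 1 gives $\|(H_i^r)^2\|_2\le C|a_i|W^{-1/2}$. A Taylor expansion about $G$ verifies the hypothesis of Lemma 5 with $\omega=Cd^2W^{-1/2}$.

Next, $E\Lambda$ is the covariance matrix of $G$. To bound the variance of $\Lambda_{rr'}=\sum_i\sum_{k<i}\sum_{k'\ne i}g^r_{ik}g^{r'}_{ik'}$, we split it into three parts.

1. The terms with $k=k'$ are pairwise independent. Since $|g^{r'}_{ik}|\le2W^{-1/2}$, their sum has variance at most $C/W$.

2. For $k\ne k'$, the mean of a term over $U_i$ is a coefficient of size at most $4a_i^2|a_ka_{k'}|$ times $D_{[1,\min(r,r')]}(U_k-U_{k'})/(2\sqrt{rr'})$. These means add up to a pair sum with variance at most $C/\max(r,r')\le C/W$.

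3. After these means are subtracted, each term with $k\ne k'$ has mean zero in each of its three variables. Terms with different index sets are orthogonal, and each set occurs at most six times. The variance is at most $C\sum_{i\ \rm small}a_i^4\le C/W$.

Therefore $E\max|\Lambda_{rr'}-E\Lambda_{rr'}|\le CdW^{-1/2}$.

For $r\le r'$ in regular blocks $M\le M'$, we have $E\Lambda_{rr'}=\sqrt{r/r'}\,v(M')$. Let $B$ be a Brownian motion, and put
$$\Gamma(r)=\sqrt{v(M)}\,B(r)/\sqrt r,\qquad M/2<r\le M .$$
The covariance of $\Gamma(r)$ and $\Gamma(r')$ differs from $E\Lambda_{rr'}$ by at most $\sqrt{r/r'}\{v(M)-v(M')\}$. If $M\ge M'/\ell^8$, this is at most $\ell^{-4}$ by regularity. Otherwise it is at most $\sqrt2\,\ell^{-4}$, because $r/r'\le2M/M'$.

All the error terms in Lemma 5 now tend to zero. Step 2 applies to $\Gamma$ as well, by Doob's inequality. It remains to prove (S4) for the supremum of $\Gamma$ over real $r$ in regular blocks.

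*Step 4: the Gaussian maximum.* The process $O(s)=e^{-s/2}B(e^s)$ is stationary. Darling and Erdős (1956) proved that
$$P\Big\{\sup_{0\le s\le L}O(s)\le u(x)\Big\}\to\exp(-e^{-x}).$$
Replacing $n$ by $n^\lambda$ shows that the limit is $\exp(-\lambda e^{-x})$ on an interval of length $\{\lambda+o(1)\}L$.

Fix $J$. Divide $[0,L]$ into $J$ equal pieces, and remove an interval of length $\sqrt L$ from both ends of each piece. The supremum of $O$ over the removed parts is $\{1+o_P(1)\}\sqrt\ell$. Over the irregular blocks it is $o_P(\sqrt\ell)$. Neither affects the limit.

On each trimmed piece, subtract from $B$ its value at the start of the untrimmed piece. This changes $O$ by $O_P(e^{-\sqrt L/2})$ and makes the pieces independent.

Let $t=\log(WM)/L$. The diagonal terms with $a_i^4\le1/(WM)$ total at most $1/W$, so
$$1-v(M)=\Delta_a(t)+O(1/W).$$
On the $j$th trimmed piece, $(j-1)/J\le t\le j/J$. So $\ell\{1-v(M)\}$ lies asymptotically between $\delta((j-1)/J)$ and $\delta(j/J)$.

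If $\ell(1-v)\to c<\infty$, then $u(x)/\sqrt v=u\{x+c+o(1)\}$. Infinite limits are handled by monotonicity. All limit points of the probability in (S4) therefore lie between
$$\exp\Big\{-\frac{e^{-x}}J\sum_{j=1}^Je^{-\delta((j-1)/J)}\Big\}\quad\text{and}\quad\exp\Big\{-\frac{e^{-x}}J\sum_{j=1}^Je^{-\delta(j/J)}\Big\}.$$
The function $e^{-\delta}$ is monotone, so both Riemann averages are within $1/J$ of $\theta$. Let $J\to\infty$. ∎

### S3. Proof of Theorem 2

By C3 we may assume that the ordering and covariates are independent of the errors. By C1, $s_n>0$ with probability tending to one. The statistic is scale invariant, so we take $s_n=1$.

Condition on the covariates, the ordering, and the unordered set of errors. The ordered centered errors $z$ are then a uniform permutation of $\sqrt n\,a$, and Theorem 1 applies to them. The $z_k^*$ are uncorrelated, with mean zero and variance $n/(n-1)$.

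By C2, $\hat\varepsilon$ equals $z-\sum_jc_je_j$ up to a constant vector. Here the $e_j$ are at most $p$ orthonormal vectors fixed by the conditioning, and $c_j=O_P(1)$. Thus, uniformly in $m$,
$$\sum_{k\le m}(\hat\varepsilon_k^{*2}-z_k^{*2})=-2\sum_jc_j\sum_{k\le m}z_k^*e_{jk}^*+O_P(1).$$
By (S2),
$$E\max_{m\le M}\Big(\sum_{k\le m}z_k^*e_{jk}^*\Big)^2\le2(1+\log_2M)^2 .$$
After division by $\sqrt M$ this is summable over powers of two. So the difference above is $O_P(1)\,m^{1/4}$, uniformly in $m$. With C4,
$$\hat\sigma^2Z_m(\hat\varepsilon,\hat\sigma)=Z_m(z,1)+O_P(1)\big(m^{-1/4}+\sqrt{m/n}\big).$$
The remainder is $o_P(1/\ell)$ for $W/2<m\le2n/W$. Elsewhere it is $O_P(1)$, and (S5) applies. Hence the two maxima are related by $\simeq$.

The functions $x\mapsto\exp(-\theta e^{-x})$, $0\le\theta\le1$, are equicontinuous. Taking expectations in Theorem 1 completes the proof. ∎

### S4. Proof of Theorem 3

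Since $\theta_n(a)\le1$, Theorem 2 shows that the Gumbel limit holds at one $x$, or equivalently at all $x$, if and only if $\theta_n(a)\to1$ in probability. By monotonicity of $\Delta_a$, this means that $\ell\Delta_a(t)\to0$ in probability for every $t<1$.

*Sufficiency.* By (2.1), $\tau(x^2)\le2\tau(x)$ for large $x$, so $\tau(x)=O(\log x)$. Hence $E|\varepsilon|<\infty$. It follows that $\bar\varepsilon\to E\varepsilon$, and that $\max|\varepsilon_i|\le n$ with probability tending to one.

Fix $t\in(0,1)$ and put $\kappa=(1-t)/4$. By Chebyshev's inequality,
$$\sum_i\varepsilon_i^2I(|\varepsilon_i|\le n^\kappa)=\{1+o_P(1)\}\,n\tau(n^\kappa).$$
Nondegeneracy gives $\tau(\infty)>(E\varepsilon)^2$. So for some $c>0$, $s_n^2\ge c\,\tau(n^\kappa)$ with probability tending to one. In that case $a_i^2>n^{-t}$ implies $|\varepsilon_i|>n^\kappa$. Thus, with probability tending to one,
$$\mu_a(t)\le\frac C{n\tau(n^\kappa)}\sum_i\varepsilon_i^2I(n^\kappa<|\varepsilon_i|\le n).$$
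The right side has mean $C\{\tau(n)/\tau(n^\kappa)-1\}$. By finitely many applications of (2.1), this is $o(\ell^{-1/2})$. Now use (4.1).

*Necessity.* By (4.1), $\mu_a(0.45)=o_P(\ell^{-1/2})$. In particular $\max a_i^2\to0$ in probability. Since $ns_n^2\le\sum\varepsilon_i^2$ and $\bar\varepsilon^2\le n^{-1}\sum\varepsilon_i^2$, we get $\max\varepsilon_i^2/\sum\varepsilon_i^2\to0$ in probability.

O'Brien (1980) proved that this last property holds if and only if $\tau$ is slowly varying. Therefore $E|\varepsilon|^q<\infty$ for all $q<2$. This gives $\bar\varepsilon=O_P(1)$ and $\sum\varepsilon_i^2=o_P(n^{1.04})$. With probability tending to one, $|\varepsilon_i|>n^{0.3}$ then implies
$$a_i^2\ge\frac{\varepsilon_i^2}{4\sum_k\varepsilon_k^2}>n^{-0.45}.$$
So errors with $|\varepsilon_i|>n^{0.3}$ carry a fraction $o_P(\ell^{-1/2})$ of $\sum\varepsilon_i^2$. The other errors contribute $O_P\{n\tau(n^{0.3})\}$. Hence
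$$\sum_i\varepsilon_i^2I(n^{0.3}<|\varepsilon_i|\le n^{0.4})=o_P\{\ell^{-1/2}n\tau(n^{0.3})\}.$$
The left side has mean $n\{\tau(n^{0.4})-\tau(n^{0.3})\}$ and standard deviation at most $n^{0.9+o(1)}$. It follows that $\tau(n^{0.4})/\tau(n^{0.3})=1+o(\ell^{-1/2})$.

By monotonicity, $\tau(x^{5/4})/\tau(x)=1+o\{(\log\log x)^{-1/2}\}$. Four iterations give (2.1). ∎

### S5. Proof of Theorem 4

Let $P$ be the projection on the span of the constant and the covariates, and let $\hat b$ be the least squares slope vector. Put $\varepsilon'=(I-P)\varepsilon+P\varepsilon''$, where $\varepsilon''$ is an independent copy of $\varepsilon$. Then $\varepsilon'\sim N(0,I_n)$ is independent of $(\mathbf X,\hat b)$. It has the same least squares residuals as $\varepsilon$, and $\|\varepsilon'-\varepsilon\|=O_P(1)$. Part (a) follows from Theorem 3 applied to $\varepsilon'$.

For (b), let $J=\lceil L^4\rceil$, $\delta_n=n^{-\kappa}/J$ and $r=\lfloor n/(2\ell^4)\rfloor$. For $1\le\nu\le J$, let $\beta_\nu$ be $\hat\beta$ rotated through the angle $\nu\delta_n$. Let $\tilde\beta$ be the $\beta_\nu$ whose ordered residuals maximize $\sum_{k\le2r}\hat\varepsilon_k^{*2}$. Then $\|\tilde\beta-\hat\beta\|\le n^{-\kappa}$.

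Let $\Pi^\nu$ be the projection on the first $2r$ Fourier vectors in the ordering by $\beta_\nu^TX_i$. Put
$$G_\nu=(\varepsilon'^T\Pi^\nu\varepsilon'-2r)/(2\sqrt r).$$
Uniformly in $\nu$, the residual vector is within $O_P(1)$ of $\varepsilon'$. By Chebyshev's inequality, $\|\Pi^\nu\varepsilon'\|^2=O_P(r)$ uniformly in $\nu$. So the ordered residuals for $\tilde\beta$ satisfy
$$\hat\sigma^2Z_{2r}(\hat\varepsilon,\hat\sigma)\ge\max_\nu G_\nu-O_P(1). \tag{S6}$$

Given $(\mathbf X,\hat b)$, the $G_\nu$ have variance one and covariances $\Sigma_{\nu\nu'}=\operatorname{tr}(\Pi^\nu\Pi^{\nu'})/(2r)$. We claim that, with probability tending to one, $\Sigma_{\nu\nu'}\le1/2$ for all $\nu\ne\nu'$.

The law of $(\mathbf X,\hat b)$ is within $o(1)$, in total variation, of the law under which $\hat b\sim N(\beta_0,I_2/n)$ is independent of $\mathbf X$. In proving the claim we may therefore treat the directions as fixed.

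The diagonal entries of the projections contribute $2r/n=o(1)$ to $\Sigma_{\nu\nu'}$. Off the diagonal, $|\Pi^\nu_{ik}|\le1/d^\nu_{ik}$, where $d^\nu_{ik}$ is the circular distance between the ranks of $i$ and $k$. By the Cauchy–Schwarz inequality, pairs with $d^\nu_{ik}>L$ or $d^{\nu'}_{ik}>L$ contribute $O\{\sqrt{n/(rL)}\}=o(1)$. It remains to count the pairs for which both distances are at most $L$.

Put $c=(1-\kappa)/3$, and let $\Phi$ be the standard normal distribution function. At most $CL^2$ of these pairs wrap around the circle. Call point $i$ *extreme* if $\Phi(\beta_\nu^TX_i)$ or $\Phi(\beta_{\nu'}^TX_i)$ is within $n^{-c}$ of $0$ or $1$. The expected number of the pairs that contain an extreme point is $O(Ln^{1-c})$.

With probability tending to one, all spacings of the $J$ uniform samples $\{\Phi(\beta_\nu^TX_i)\}_{i\le n}$ are at most $3L/n$. Between non-extreme points the normal density is at least a constant times $n^{-c}$. So each remaining pair satisfies
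$$|\beta_\nu^T(X_i-X_k)|\le CL^2n^{c-1}\quad\text{and}\quad|\beta_{\nu'}^T(X_i-X_k)|\le CL^2n^{c-1}.$$
The joint density of these two projections is at most $C/\delta_n$. The expected number of pairs satisfying both bounds is thus at most $CL^4n^{2c}/\delta_n=n^{1-c+o(1)}$. Markov's inequality and a union bound over $(\nu,\nu')$ prove the claim.

Given $(\mathbf X,\hat b)$, Gaussian integration by parts verifies the hypothesis of Lemma 5 with $\omega=0$ and
$$\Lambda_{\nu\nu'}=\varepsilon'^T\Pi^\nu\Pi^{\nu'}\varepsilon'/(2r).$$
This variable has mean $\Sigma_{\nu\nu'}$ and variance at most $1/r$, so the error terms in the lemma tend to zero.

By Slepian's inequality, a Gaussian vector with unit variances and correlations at most $1/2$ has a maximum that is stochastically at least $(\zeta_0+\max_{1\le\nu\le J}\zeta_\nu)/\sqrt2$, where the $\zeta_\nu$ are independent standard normals. The latter is $\{2+o_P(1)\}\sqrt\ell$.

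By (S6), $Z_{2r}(\hat\varepsilon,\hat\sigma)\ge1.9\sqrt\ell$ with probability tending to one. Since $1.9>\sqrt2$, we conclude that $T_{AN}(\tilde\beta)\to\infty$ in probability. ∎
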